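# Optimal Time-Scale Separation for Sharing a Coupled Constraint over State-Dependent Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed safety-critical controllers use a fast layer of auxiliary variables to share network-wide constraints among moving agents. Their guarantees hold when this layer is sufficiently fast. This paper determines how fast it must be for the basic coupled constraint, whose optimal sharing is an average. We consider synchronous communication with period $\tau$ and a communication range of at least twice the safe distance. The worst case is taken over all team sizes and all prescribed, speed-limited, collision-free motions with weighted algebraic connectivity at least $\chi$. For monotone edge weights that are positive at three quarters of the range, averaging in three dimensions takes $\Theta(\chi^{-1/2}+1/(\chi T))$ rounds. Here $T$ is an explicit persistence time, set by the speed and by how the weights vanish. The same holds in the plane when $T\ge\log^3(1/\chi)$. The lower bound allows unlimited messages and advance knowledge of the motion, while the upper bound uses one scalar per message. For quadratically vanishing weights with communication margin $\epsilon_c$, the largest period that permits a fixed tracking accuracy is $\Theta(\sqrt{\epsilon_c\chi}+\chi^{2/3})$ in both dimensions.

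## I. Introduction

A team of mobile agents often has to satisfy a constraint to which every member contributes. Examples are the decrease of a common Lyapunov function and a barrier condition on network connectivity. Sharing such a constraint efficiently requires information to cross a network whose links are created and removed by the motion itself.

Cheng et al. [1] address this situation with a two-time-scale controller. A barrier keeps the algebraic connectivity of a distance-weighted graph above a threshold $\chi$. Fast mismatch variables distribute the coupled constraints, and a truncation function fades each link as it approaches the communication range. Convergence is established for sufficiently small values of a time-scale parameter $\tau$, but the size of $\tau$ is not quantified. In an implementation, each step of the fast dynamics needs an exchange of messages, so $\tau$ is tied to the communication period.

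Known results do not determine the best possible $\tau$. Averaging takes order $\chi^{-1/2}$ rounds on fixed graphs [7] and order $\chi^{-1}$ rounds on arbitrarily changing graphs [8]. The second bound persists when only two edges change per round [11]. Moving agents lie between these cases: many links can change at once, but a link that has just appeared has a small weight.

In this paper, we identify the quantity that governs this intermediate regime. Let $a(s)$ be the weight of a link that is a distance $s$ from breaking, and let distances change by at most $\delta$ per round. The quantity is the time $T$ at which $T^2a(\delta T)$ reaches one. Our contributions, for the model of Section III, are as follows.

- We give a protocol that reduces disagreement tenfold in $O(\chi^{-1/2}+1/(\chi T))$ rounds and satisfies the coupled constraint in every round.
- We prove a matching lower bound for all deterministic protocols in three dimensions. In the plane, it holds with $T+\log^3(1/\chi)$ in place of $T$.
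- We determine the optimal period for the weights used in [1]. It is of order $\sqrt{\epsilon_c\chi}+\chi^{2/3}$, where $\epsilon_c$ is the communication margin. For comparison, the fast dynamics of [1], when tuned to be accurate, can have a time constant of order $\tau/\chi^2$.
- For general graphs with bounded weighted degrees, whose weights change by a total of at most $\delta$ per agent per round, we obtain the tight bound $\Theta(\chi^{-1/2}+\delta^{1/3}/\chi)$.

The motion and the constraint data are external inputs throughout. The results thus describe what a fast layer can guarantee from the speed, collision and connectivity bounds alone. We do not claim that the hard motions are trajectories of the particular closed loop in [1].

Section II discusses earlier work, and Sections III and IV give the model and the problem. Section V presents the protocol and Section VI the lower bound. Section VII applies both to specific weights, and Section VIII concludes.

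## II. Related Work

Auxiliary variables that split a coupled constraint into local ones are used for distributed barrier-based control in [2], [3], and are extended to state-dependent graphs in [1]. The connectivity barrier and its weights come from [4]. Other two-time-scale safety designs are analyzed in [5], [6]. These works study particular dynamics, whereas our lower bound concerns every protocol.

In decentralized optimization, optimal rates are known for fixed graphs [7] and for arbitrarily varying graphs [8]. Acceleration is possible when changes are rare [9], or when a connected subgraph is always present [10]. Lower bounds in terms of the number of edges changed per round appear in [10], [11]. In distributed computing, interval connectivity [12] requires a connected subgraph to survive each time window. Our protocol does not need the surviving links to form a connected graph.

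We build on two ideas from this literature. The first, from [10], is to run Nesterov's method [13] on the links that have not yet failed. We add restarts and one ordinary averaging step per window, and show that the two kinds of steps together recover the full spectral gap. The second, from [8], [10], [11], is an adversary that moves a bottleneck along with the spreading information. We determine the connectivity such an adversary can keep when weights must change gradually, and realize it by collision-free motion. We are not aware of an earlier tight bound in terms of agent speed or weight drift.

## III. Preliminaries

### A. Notations

For $x\in\mathbb R^N$, let $\bar x$ be its mean, $\|x\|$ its Euclidean norm, and $\|x\|_N=\|x\|/\sqrt N$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_A$ is the indicator of a set $A$. For a graph Laplacian $L$, the second smallest eigenvalue is $\lambda_2(L)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a_0$ and $d_c/d_0$, defined below. We write $f\asymp g$ when $cg\le f\le Cg$.

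Since $\|f-\bar f\mathbf 1\|^2=\frac1{2N}\sum_{i,j}(f_i-f_j)^2$, we have
$$
(f_i-f_j)^2\le\rho\, f^TLf\ \text{ for all }f,i,j\quad\Longrightarrow\quad\lambda_2(L)\ge\frac{2}{N\rho}.\tag{1}
$$

### B. System Model

There are $N$ agents with positions $p_i\in\mathbb R^l$, $l\in\{2,3\}$. The *slack* of a pair is $s_{ij}=d_c-\|p_i-p_j\|$, where $d_c$ is the communication range. The pair is linked when $s_{ij}>0$. The connectivity barrier uses the Laplacian $L$ with weights $a(s_{ij})$, and $d_0>0$ is the safe distance.

**Assumption 1.** The profile $a:\mathbb R\to[0,1]$ is nondecreasing, vanishes on $(-\infty,0]$, and satisfies $a(d_c/4)\ge a_0>0$. Moreover, $d_0\le d_c/2$.

A motion is *admissible* if, at all times,
$$
\|\dot p_i\|\le v,\qquad \|p_i-p_j\|\ge d_0\ \ (i\ne j),\qquad\lambda_2(L)\ge\chi .
$$
Round $t=1,2,\dots$ takes place at time $t\tau$. Between consecutive rounds, each slack changes by at most $\delta=2v\tau$. By volume comparison, each agent has at most $\Delta=(1+2d_c/d_0)^3$ neighbors.

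In each round of a *protocol*, every agent reads its private data, exchanges one message with each current neighbor, updates its state deterministically, and produces an output. For the lower bound, messages and memory are unlimited, and all agents may know the entire motion in advance. In particular, they may know the connectivity barrier and its gradient, as assumed in [1].

### C. Background on Mismatch Dynamics

The simplest program with a network-wide constraint is
$$
\min_u\ \tfrac12\|u\|^2\quad\text{s.t.}\quad\sum_i(\beta_i-u_i)\le0,\tag{2}
$$
where $\beta_i$ is private to agent $i$. When the constraint is active, the optimizer is $\bar\beta\mathbf 1$. While the multipliers $y$ are positive, the fast dynamics of [1] for (2) read
$$
\tau\dot w=-w+y,\qquad\tau\dot z=-\xi z-L_hy,\qquad\tau\dot y=\beta-w+L_hz .
$$
Here $\xi>0$ is a regularization weight, and $L_h$ is the Laplacian with the truncation weights $e^{-1/s_{ij}}$.

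Consider a fixed graph and an eigenvalue $0<\lambda\le1$ of $L_h$. At equilibrium, $w$ retains the fraction $\xi/(\xi+\lambda^2)$ of the corresponding component of $\beta$. A tenfold reduction therefore needs $\xi\le\lambda^2/9$. The characteristic polynomial $(s+\xi)(s^2+s+1)+\lambda^2(s+1)$ then changes sign between $-\xi-2\lambda^2$ and $-\xi$, which gives a time constant of at least $\tau/(3\lambda^2)$. On an evenly spaced chain at the connectivity threshold, $\lambda_2(L_h)$ is of order $\chi$. This calculation serves only as a comparison.

## IV. Problem Formulation

We ask the outputs $u(t)$ to approximate $\bar\beta(t)\mathbf 1$. Adding a known constant to all data does not change this task, so we allow data of either sign.

**Problem 1.** Determine the following quantities, where guarantees must hold for all $N$ and all admissible motions.

1. The *settling time* $R^*$ is the least $t$ for which some protocol ensures $\|u(t)-\bar\beta\mathbf 1\|\le\frac1{10}\|\beta-\bar\beta\mathbf 1\|$ for all constant data $\beta$.
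2. The *tracking error* $E^*$ is the infimum over protocols of the worst-case value of $\sup_t\|u(t)-\bar\beta(t)\mathbf 1\|_N$. Here $\beta(0)=0$ and $|\beta_i(t+1)-\beta_i(t)|\le\tau$, so the data vary at most at unit rate in physical time.

**Definition 1 (Persistence time).** Let
$$
T=\min\{t\in\mathbb Z:\ t\ge2,\ t^2a(\delta t)\ge1\},\qquad R=\frac1{\sqrt\chi}+\frac1{\chi T}.
$$

Assumption 1 makes $T$ finite. Its minimality, together with $a\le1$ in the case $T=2$, gives
$$
a(\delta(T-1))\le4/T^2,\qquad a(\delta T)\ge1/T^2.\tag{3}
$$
The protocol uses the first inequality, and the lower bound uses the second.

## V. Distributed Algorithm

We divide time into windows of $S\ge2$ rounds. Within a window, let $K_j$ be a Laplacian supported on the links of round $j$, for $1\le j<S$. Let $W$ be a Laplacian supported on the links of round $S$. Starting from $r_0=x_0$, the agents compute
$$
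\begin{aligned}
m_j&=\tfrac{j-1}{j+1}x_{j-1}+\tfrac2{j+1}r_{j-1},\\
r_j&=r_{j-1}-\tfrac j2K_jm_j,\\
x_j&=\tfrac{j-1}{j+1}x_{j-1}+\tfrac2{j+1}r_j,\qquad 1\le j<S,
\end{aligned}\tag{4}
$$
and finish with
$$
m_S=\tfrac12(x_{S-1}+r_{S-1}),\qquad x^+=m_S-Wm_S.\tag{5}
$$
In round $j$, each agent sends only its own entry of $m_j$. The map $x_0\mapsto x^+$ is linear, fixes $\mathbf 1$, and preserves the sum of the entries.

**Lemma 1.** Suppose that $I\succeq K_1\succeq\dots\succeq K_{S-1}$ and $I\succeq W$. Suppose also that $\lambda_2(S^2K_{S-1}+W)\ge\gamma$ with $0<\gamma\le1$. If $\bar x_0=0$, then
$$\|x^+\|^2\le\|x_0\|^2/(1+\gamma/32).$$

The proof is in Appendix A.

For moving agents, we take $S=\min\{T,\lceil\chi^{-1/2}\rceil\}$. The Laplacian $K_j$ gives weight $1/(2\Delta)$ to each link that was present in all of rounds $1,\dots,j$ of the window. The Laplacian $W$ gives weight $1/(2\Delta)$ to every link of round $S$. The agents therefore need neither distances nor the values of $a$.

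Set $u(0)=\beta(0)$. The window following round $t_0$ starts from $x_0=u(t_0)$ and outputs $u(t)=x_0+\beta(t)-\beta(t_0)$. In its last round, $x^+$ replaces $x_0$ in this formula.

**Theorem 1.** Under Assumption 1, for $0<\chi<1$, this protocol satisfies $\sum_iu_i(t)=\sum_i\beta_i(t)$ in every round and achieves
$$R^*\le CR,\qquad E^*\le C\tau R .$$

*Proof.* The identity holds because (4) and (5) preserve sums. The matrices $K_j$ decrease with $j$, and the degree bound gives $K_1,W\preceq I$.

Let $L$ be the weighted Laplacian in round $S$ of a window. A link of that round which does not belong to $K_{S-1}$ had nonpositive slack earlier in the window. Its slack is now at most $\delta(S-1)$, so its weight is at most $4/S^2$ by (3). All other links have weight at most one. Hence
$$
L\preceq2\Delta K_{S-1}+\frac{8\Delta}{S^2}W\preceq\frac{8\Delta}{S^2}\big(S^2K_{S-1}+W\big).
$$
Lemma 1 applies with $\gamma=S^2\chi/(8\Delta)$, which is at most one because $S^2\chi\le4$. Each window thus contracts disagreement by the factor $\kappa=(1+\gamma/32)^{-1/2}$. A tenfold reduction takes at most $CS/\gamma\le C/(S\chi)\le CR$ rounds.

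For varying data, let $\varepsilon_k$ be the tracking error after $k$ windows. Then $\varepsilon_0=0$ and $\varepsilon_{k+1}\le\kappa\varepsilon_k+S\tau$. Inside the next window, the error is at most $\varepsilon_k+S\tau$. It is therefore always at most $2S\tau/(1-\kappa)\le C\tau R$. ∎

The same accuracy is available for several network-wide constraints, such as the Lyapunov and connectivity constraints of [1] without the local ones.

**Proposition 1.** In the setting of Theorem 1, consider minimizing $\frac12\|u\|^2$ subject to $\sum_i(\Psi_iu_i+\phi_i)\le0$ in $\mathbb R^J$. Suppose that $\Psi_i$ and $\phi_i$ have norm at most one and change by at most $\tau$ per round. Suppose that $G=\frac1N\sum_i\Psi_i\Psi_i^T\succeq\mu I$ with $\mu>0$, and that the agents know the initial values of $G$ and $\bar\phi$.

There is a constant $C'$, depending also on $J$ and $\mu$, with the following property. If $C'\tau R\le1$, a protocol with $J(J+3)/2$ scalars per message is feasible in every round and stays within root-mean-square distance $C'\tau R$ of the optimizer.

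*Proof.* Let $Y(G,b)$ minimize $\frac12y^TGy-b^Ty$ over $y\ge0$. By strong convexity, $Y$ is Lipschitz on the set where $\mu I\preceq G\preceq I$ and $\|b\|\le1+\sqrt J$. For $\sigma\in[0,1]$, put $u_i^\sigma=-\Psi_i^TY(G,\bar\phi+\sigma\mathbf 1)$. The optimality conditions show that $u^0$ is the optimizer and that
$$\tfrac1N\textstyle\sum_i(\Psi_iu_i^\sigma+\phi_i)\le-\sigma\mathbf 1 .$$

The agents track the changes of all entries of $G$ and $\bar\phi$ by Theorem 1. Each projects its estimates onto $\{\mu I\preceq G\preceq I,\ \|\phi\|\le1\}$, which does not increase their error, and substitutes them into the formula for $u_i^\sigma$. The output is within root-mean-square distance $C_1\tau R$ of $u^\sigma$, with $C_1$ independent of $\sigma$. The choice $\sigma=C_1\tau R$ makes it feasible, and $u^\sigma$ is within $O(\sigma)$ of $u^0$. ∎

## VI. Lower Bound

The hard instance consists of two stationary, well-connected *hubs* $A$ and $B$, with a long *wire* of agents between them. The wire agents drift, one after another, from the range of $B$ into the range of $A$. At every instant a short path joins the hubs, but a message from $A$ never overtakes the advancing point of contact.

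We rescale lengths so that $d_c=2$, which leaves $T$ unchanged, and we fix $M=20$.

**Definition 2 (Layout).** A layout consists of finite sets $A,B\subset\mathbb Z^l$, points $q_1,\dots,q_n\in\mathbb Z^l$, and vectors $e_k$ of norm zero or one. With the segments $I_k=[q_k-e_k,q_k+e_k]$ and $N=|A|+|B|+n$, we require:

- **L1.** The points of $A\cup B$ and the segments $I_k$ are pairwise at distance at least 1. The distance between $A$ and $B$ is at least 2.
- **L2.** Every point of $I_k$ is within $\sqrt2$ of every point of $I_{k+1}$. If $|j-k|>M$, then $I_j$ and $I_k$ are at distance at least 2.
- **L3.** The segment $[q_k-e_k,q_k]$ is at distance at least 2 from $A$. The segment $[q_k,q_k+e_k]$ is at distance at least 2 from $B$.
- **L4.** Any $M$ consecutive indices include one with $q_k+2e_k\in A$ and one with $q_k-2e_k\in B$.
- **L5.** Both $|A|$ and $|B|$ are at least $N/7$.

For a hub $H$, let $\mathcal E_H(f)$ be the sum of $(f_i-f_j)^2$ over pairs in $H$ at distance 1. The layout has *resistance at most* $\rho$ if $(f_i-f_j)^2\le\rho\,\mathcal E_H(f)$ for both hubs $H$, all $f$, and all $i,j\in H$.

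**Lemma 2.** There is an absolute constant $C_0$ such that, for every $n_0\ge C_0$, a layout exists with $n_0/C_0\le n\le n_0$ and $N\le C_0n$. Its resistance is at most $C_0$ if $l=3$, and at most $C_0\log^3n$ if $l=2$.

The constructions are in Appendices B and C. We next set the wire in motion.

**Lemma 3.** Under Assumption 1, consider a layout with resistance at most $\rho$ and $n\ge12MT$. There is a motion that respects the speed and collision bounds and satisfies
$$\lambda_2(L)\ge\frac{c}{N(T+\rho)}$$
at all times. Under this motion, no output in $B$ depends on the data of $A$ through round $t^*=\lfloor n/(2M)\rfloor$.

*Proof.* Let $\zeta$ be smooth, odd and nondecreasing, with $|\zeta|\le1$, $\zeta'\le1$, and $\zeta(s)=s$ for $|s|\le1/2$. Measure time in rounds, and put $\nu=\delta/(2M)$ and $\varphi(t)=n/4+M\min\{t,t^*\}$. The hub agents stay fixed, and wire agent $k$ follows
$$
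p_k(t)=q_k+\zeta\big(\nu(\varphi(t)-k)\big)e_k.\tag{6}
$$
Its speed is at most $\nu M=v\tau$ per round. By L1, all distances are at least $1\ge d_0$.

*Information.* By L3, wire agent $k$ can be linked to $A$ only if $k<\varphi(t)$, and to $B$ only if $k>\varphi(t)$. Let $Z_t$ consist of $A$ and the wire agents with $k\le\varphi(t)$. For $1\le t\le t^*$, these facts and L1 and L2 show that every neighbor of $Z_{t-1}$ in round $t$ lies in $Z_t$. By induction, the states outside $Z_t$ after round $t$ do not depend on the data of $A$.

*Connectivity.* Fix a time and a vector $f$, and write $\mathcal E=f^TLf$. Consecutive wire agents and hub pairs at distance 1 have slack at least $2-\sqrt2>d_c/4$. Their weights are therefore at least $a_0$.

Consider a wire agent $k\le\varphi$. Since $\varphi\ge3MT$, there are $MT$ consecutive indices in $[1,\varphi-2MT]$, all within $4MT$ of $k$. By L4, they contain a set $\mathcal J$ of $T$ indices $j$ with $h(j)=q_j+2e_j\in A$. The link from $j$ to $h(j)$ has slack at least $\zeta(2MT\nu)\ge\min\{\delta T,1/2\}$. By (3) and Assumption 1, its weight is at least $a_0/T^2$. Cauchy–Schwarz gives
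$$
\frac1T\sum_{j\in\mathcal J}|f_j-f_{h(j)}|\le\Big(\frac1T\cdot\frac{T^2}{a_0}\,\mathcal E\Big)^{1/2}=\sqrt{T\mathcal E/a_0}.
$$
Along the wire, $|f_k-f_j|\le\sqrt{4MT\mathcal E/a_0}$. For any $h\in A$, we also have $|f_{h(j)}-f_h|\le\sqrt{\rho\mathcal E/a_0}$. Averaging the triangle inequality over $\mathcal J$ yields
$$
|f_k-f_h|\le C\sqrt{(T+\rho)\mathcal E}.\tag{7}
$$

Since $n-\varphi\ge n/4\ge3MT$, the same argument proves (7) for $k>\varphi$ and $h\in B$. The two parts of the wire are joined by a link of weight at least $a_0$. Hence (7) holds for every pair of agents with a larger constant, and (1) completes the proof. ∎

We can now prove the main result. Let $\Gamma_3=0$ and $\Gamma_2=\log^3(1/\chi)$.

**Theorem 2.** Under Assumption 1, there is $\chi_0>0$, depending only on $a_0$, such that for all $\chi\le\chi_0$ and all $v,\tau>0$,
$$
\min\Big\{R^*,\frac{E^*}\tau\Big\}\ge c\Big(\frac1{\sqrt\chi}+\frac1{\chi(T+\Gamma_l)}\Big).
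$$
In particular, $R^*\asymp E^*/\tau\asymp R$ if $l=3$, or if $l=2$ and $T\ge\log^3(1/\chi)$.

*Proof.* Call $t^*$ a *delay* if some admissible motion has sets $A,B$ of at least $N/7$ agents each, such that the outputs in $B$ do not depend on the data of $A$ through round $t^*$. We first show that a delay bounds both quantities.

Let $\theta=|A|/N$, and consider the data $\beta=\pm\mathbf 1_A$. Through round $t^*$, the outputs in $B$ agree in the two cases, while the correct values are $\pm\theta$. In each such round, one case has $\|u-\bar\beta\mathbf 1\|_N\ge\theta\sqrt{|B|/N}$. The initial disagreement is at most $\sqrt\theta$, so the relative error is at least $1/7$. Thus $R^*>t^*$. The data $\beta(t)=\pm\tau t\mathbf 1_A$ likewise give $E^*\ge7^{-3/2}\tau t^*$.

Next, place $3k$ stationary agents on a line with spacing $d_c/2$. They form a path, and (1) gives $\lambda_2\ge2a_0/(9k^2)$. With the outer thirds as $A$ and $B$, the number $k=\lfloor\sqrt{2a_0/(9\chi)}\rfloor$ is a delay. For small $\chi$, it is at least $c\chi^{-1/2}$.

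Finally, let $X=1/(\chi(T+\Gamma_l))$. We use a small constant $c_1$ and then a large constant $C_1$. If $X\le C_1T$, then $X^2\le C_1/\chi$, and the path already proves the theorem. Otherwise, apply Lemma 2 with $n_0=c_1X$. For large $C_1$, the layout exists and has $n\ge12MT$. Since $n\le1/\chi$, its resistance satisfies $T+\rho\le C(T+\Gamma_l)$. Lemma 3 gives $\lambda_2\ge c\chi/c_1$, which is at least $\chi$ for small $c_1$. The motion is therefore admissible, with delay $\lfloor n/(2M)\rfloor\ge cX$.

The last assertion follows from Theorem 1. ∎

**Remark 1.** The lower bound does not rely on abrupt motion. Until round $t^*$, the argument of $\zeta$ in (6) grows at the constant physical rate $v$. Accelerations and higher derivatives are then bounded independently of $\tau$ and $\chi$. If $\nu n\le1/2$, every agent has constant velocity during this interval.

**Remark 2.** The same instance limits feasibility. Suppose that only the agents in $B$ can act, and that two opposing constraints require $|\sum_{i\in B}u_i-\sum_i\beta_i|\le\eta N$. The centralized problem is strictly feasible. If $\tau t^*>7\eta$, however, every protocol violates a constraint for one of the data $\pm\tau t\mathbf 1_A$.

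## VII. Case Studies

### A. Connectivity Weights

Fix an accuracy $\eta>0$, and let $\tau^*=\sup\{\tau:E^*\le\eta\}$. The barrier in the simulations of [1] assigns the weight
$$\exp\big(((d_c-\epsilon_c)^2-d^2)^2/\sigma\big)-1,\qquad\sigma=(d_c-\epsilon_c)^4/\ln2,$$
to a pair at distance $d\le d_c-\epsilon_c$, and zero otherwise. In terms of slack, this weight is comparable to $(s-\epsilon_c)_+^2$.

**Corollary 1.** Under Assumption 1, fix $d_0,d_c,v,\eta$ and $\alpha>0$. The following orders hold for small $\tau$ and $\chi$, uniformly in $0\le\epsilon_c\le d_c/5$. The first row is for $l=3$, and the others are for $l\in\{2,3\}$.

| Order of $a(s)$ on $(0,d_c]$ | Order of $T$ | Order of $\tau^*$ |
|---|---|---|
| $1$ | $1$ | $\chi$ |
| $(s-\epsilon_c)_+^\alpha$ | $\epsilon_c/\tau+\tau^{-\alpha/(\alpha+2)}$ | $\sqrt{\epsilon_c\chi}+\chi^{(\alpha+2)/(2\alpha+2)}$ |
| weights of [1] | $\epsilon_c/\tau+\tau^{-1/2}$ | $\sqrt{\epsilon_c\chi}+\chi^{2/3}$ |
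| $e^{-1/s}$ | $1/(\tau\log(1/\tau))$ | $\sqrt{\chi/\log(1/\chi)}$ |

*Proof.* Here constants may depend on the fixed parameters. In the second row, $t^2a(\delta t)\ge1$ requires $t>\epsilon_c/\delta$ and $t^{\alpha+2}\delta^\alpha\ge c$. It holds once $t\ge2\epsilon_c/\delta$ and $t^{\alpha+2}\delta^\alpha\ge C$. This gives $T$, and the third row is the case $\alpha=2$. In the last row, the condition is $2\delta t\ln t\ge1$. The first row is immediate.

Let $\tau_1$ be the entry in the last column. Substitution gives $\tau_1/(\chi T)\asymp1$ and $\tau_1\le C\sqrt\chi$. In the last three rows, $T$ at $\tau_1$ exceeds a positive power of $1/\chi$, so it dominates $\Gamma_2$. The bounds on $E^*$ in Theorems 1 and 2 are thus both of order one at $\tau_1$. After division by $\tau$, both bounds are nondecreasing in $\tau$. Hence $E^*\le C\tau/\tau_1$ for $\tau\le\tau_1$, and $E^*\ge c\tau/\tau_1$ for $\tau\ge\tau_1$. ∎

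For the weights of [1], the margin begins to help at $\epsilon_c\asymp\chi^{1/3}$, and a constant margin recovers the period $\sqrt\chi$ of a fixed network. Without a margin, no choice of truncation function inside the protocol improves on $\chi^{2/3}$. Flatter weights in the barrier do permit a longer period, at the cost of restricting the admissible configurations.

### B. General Networks with Drifting Weights

We now drop the geometry. Let $w_{ij}(t)=w_{ji}(t)\ge0$, with a link wherever the weight is positive. Each agent sees its own current weights. Suppose that, for all $i$ and $t$,
$$
\sum_jw_{ij}(t)\le\tfrac12,\qquad\sum_j|w_{ij}(t+1)-w_{ij}(t)|\le\delta,\qquad\lambda_2(L(t))\ge\chi.\tag{8}
$$
The number of neighbors is unrestricted.

**Corollary 2.** For $0<\delta\le1$ and $\chi$ below an absolute constant, the settling time over all sequences satisfying (8) is $\Theta(\chi^{-1/2}+\delta^{1/3}/\chi)$, with absolute constants. The rate of a fixed network can thus be guaranteed if and only if $\delta=O(\chi^{3/2})$.

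*Proof.* Use (4) and (5) with $S=\min\{\lfloor2\delta^{-1/3}\rfloor,\lceil\chi^{-1/2}\rceil\}$. In $K_j$, give each edge its minimum weight over the first $j$ rounds of the window. Let $L'$ give each edge the excess, if positive, of its weight in round $S$ over its weight in $K_{S-1}$.

By (8), the weighted degrees of $L'$ are at most $\delta S$. Hence $W=S^2L'/16$ satisfies $W\preceq I$. Since $L(S)\preceq K_{S-1}+L'$, Lemma 1 applies with $\gamma=S^2\chi/16$. This gives settling time $O(1/(S\chi))$.

For the lower bound, take the instances from the proof of Theorem 2 with $l=3$, $d_c=1$, $d_0=1/2$, $a(s)=\min\{s_+,1\}$, and threshold $250\chi$. Then $T\asymp\delta^{-1/3}$ and $\Delta=125$. Dividing all weights by 250 gives sequences that satisfy (8) and have the same links. ∎

## VIII. Conclusion

We determined the worst-case communication cost of sharing a network-wide constraint among agents whose motion is limited by speed, collision and connectivity bounds. The speed and the weight profile enter through a single persistence time. For the weights of [1], the optimal period is of order $\sqrt{\epsilon_c\chi}+\chi^{2/3}$.

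Three cases are not settled here. In the plane, a polylogarithmic gap remains when $T<\log^3(1/\chi)$. The upper bounds do not treat programs with active pairwise collision constraints or input limits. The lower bound concerns protocols that communicate in rounds, and does not cover idealized delay-free analog coupling.

## Appendix

Appendix A proves Lemma 1. Appendices B and C prove Lemma 2 for $l=3$ and $l=2$, respectively.

### A. Proof of Lemma 1

All iterates have mean zero. We begin with the standard potential argument for Nesterov's method. Put $\Lambda_j=j(j+1)/4$. For fixed $j$, write $Q(x)=x^TK_jx$ and $g=K_jm_j$.

Since $x_j=m_j-\frac j{j+1}g$ and $K_j\preceq I$, we have
$$
\Lambda_jQ(x_j)\le\Lambda_jQ(m_j)-\tfrac{j^2}4\|g\|^2 .
$$
The update of $r_j$ gives
$$
\|r_j\|^2=\|r_{j-1}\|^2-j\,g^Tr_{j-1}+\tfrac{j^2}4\|g\|^2 .
$$
Moreover, $\frac j2r_{j-1}=\Lambda_jm_j-\Lambda_{j-1}x_{j-1}$ and $2g^Tx_{j-1}\le Q(m_j)+Q(x_{j-1})$. Hence
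$$
j\,g^Tr_{j-1}\ge\Lambda_jQ(m_j)-\Lambda_{j-1}Q(x_{j-1}).
$$
Together, these yield $\Lambda_jQ(x_j)+\|r_j\|^2\le\Lambda_{j-1}Q(x_{j-1})+\|r_{j-1}\|^2$. Because $\Lambda_0=0$ and the matrices $K_j$ decrease, induction gives
$$
\Lambda_j\,x_j^TK_jx_j+\|r_j\|^2\le\|x_0\|^2.\tag{9}
$$
Each $x_j$ is a convex combination of $r_1,\dots,r_j$, so $\|x_j\|\le\|x_0\|$.

Now abbreviate $x=x_{S-1}$, $K=K_{S-1}$ and $m=m_S$. We have $\Lambda_{S-1}\ge S^2/8$. The parallelogram identity and (9) give
$$
\|m\|^2\le\|x_0\|^2-\tfrac{S^2}{16}x^TKx-\|m-x\|^2 .
$$
Since $0\preceq W\preceq I$, we also have $\|x^+\|^2\le\|m\|^2-m^TWm$. The decrease $D=\|x_0\|^2-\|x^+\|^2$ therefore satisfies
$$
D\ge\tfrac{S^2}{16}x^TKx+\|m-x\|^2+m^TWm .
$$
The spectral hypothesis gives
$$
\gamma\|x\|^2\le S^2x^TKx+x^TWx\le S^2x^TKx+2m^TWm+2\|m-x\|^2 .
$$
Using $\gamma\le1$, we conclude that
$$
\gamma\|x^+\|^2\le\gamma\|m\|^2\le2\gamma\|x\|^2+2\|m-x\|^2\le32D ,
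$$
which is the claim. ∎

### B. Layout in Three Dimensions

We use the following estimate in both dimensions. Let $Q$ be a box in the $l$-dimensional grid graph with at most $s$ vertices per side. Write $f_Q$ for the mean of $f$ on $Q$, and $\mathcal E_Q$ for the sum of its squared differences over the edges of $Q$. As a product of paths, $Q$ has spectral gap at least $s^{-2}$. If $Q'\subseteq Q$ is a cube of side at least $s/2$, then
$$
(f_{Q'}-f_Q)^2\le\frac1{|Q'|}\sum_{Q}(f-f_Q)^2\le2^ls^{2-l}\mathcal E_Q.\tag{10}
$$

Let $m\ge1$. All congruences below are modulo 8. Among the integer points $(x,y,z)$ of $[0,8m-4]^3$, let $A$ consist of those with at least two coordinates congruent to 0. Let $B$ consist of those with at least two coordinates congruent to 4. Each hub is an $m\times m\times m$ grid whose edges are paths of length 8, with some pendant paths of length 4.

Take the $m^2$ rows $-2\le x\le8m-2$ with $y,z\in\{2,10,\dots,8m-6\}$. Order them along a Hamiltonian path of this $m\times m$ array. Join consecutive rows by straight segments of length 8, alternately in the planes $x=8m-2$ and $x=-2$. The wire consists of the integer points of the resulting curve, in order. Set $e_k=(0,0,-1)$ when the $x$-coordinate of $q_k$ is a multiple of 4, and $e_k=0$ otherwise.

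We check the conditions of Definition 2.

- **L3.** Every point of $A$ has $y\equiv0$ or $z\equiv0$. A point with $y\equiv2$ and $z\in[2,3]$ modulo 8 is therefore at distance at least 2 from $A$. Likewise, a point with $y\equiv2$ and $z\in[1,2]$ is at distance at least 2 from $B$. The joining segments are at distance at least 2 from the box containing the hubs.
- **L1.** A point of $A$ and a point of $B$ differ by at least 4 in some coordinate. Each $q_k$ is at distance at least 2 from the hubs, so $I_k$ is at distance at least 1. Distinct segments are at distance at least 1 by construction.
- **L2.** A moving agent travels perpendicularly to its row, and its two wire neighbors are fixed. Two segments at distance less than 2 lie on the same straight piece or next to the same corner, so their indices differ by at most 2.
- **L4.** Indices of each type recur every 8 steps in a row and within 20 steps around a turn. They also occur within 6 steps of either end.
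- **L5.** We have $5m^3\le|A|=|B|\le24m^3$ and $8m^3\le n\le16m^3$. These counts also give the size claims of Lemma 2.

To bound the resistance, join any vertex of the $m\times m\times m$ grid to the whole grid by nested cubes of sides $1,2,4,\dots,m$. By (10), consecutive means differ by at most $\sqrt{8\mathcal E/s}$, where $s$ is the larger side and $\mathcal E$ is the energy of the grid. These differences sum to $O(\sqrt{\mathcal E})$. The grid energy is at most $8\mathcal E_H$, and every hub point is within four edges of a grid vertex. The resistance is therefore bounded by an absolute constant. ∎

### C. Layout in the Plane

In the plane, the hubs cannot cross. We obtain them from a recursive partition of a rectangle into cells of types $A$ and $B$.

*Partition.* Let $b_j=\lceil2^j/(j+1)^2\rceil$, so that $b_j\le b_{j+1}\le2b_j$. The pattern $P_0$ is one $A$-cell below one $B$-cell, and we call these its *bands*. To form $P_j$, arrange four translates of $P_{j-1}$ in a $2\times2$ array and rotate the array by a right angle. Then add $b_j$ full rows of $A$-cells below and $b_j$ full rows of $B$-cells above. These two additions are the bands of level $j$.

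In the rotated array, the bands of level $j-1$ join in pairs to form vertical *strips* that span its full height. Each strip meets the new band of its own type. By induction, the cells of each type are connected through shared sides, and the two types are equally numerous.

The sum $D_j$ of the width and height satisfies $D_j=2D_{j-1}+2b_j$. Since $\sum_jb_j2^{-j}<\infty$, both sides of $P_j$ lie between $2^j$ and $C2^j$.

Fix $k\ge1$. The *interface* of $P_k$ is the set of cell sides that separate the two types. Both types are connected and touch the boundary, so planar duality shows that the interface is a simple path. It has at least $4^k$ sides, one from each copy of $P_0$, and at most $C4^k$.

*Agents.* Scale each cell to an $8\times8$ square with integer corners. Hub $A$ consists of the central $5\times5$ integer points of each $A$-cell, together with the integer points on the segments joining the centers of adjacent $A$-cells. Hub $B$ is defined in the same way. The wire consists of the integer points of the interface. At the midpoint of an interface side, $e_i$ is the unit normal pointing into the $A$-cell. Elsewhere, $e_i=0$.

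Both hubs are at distance at least 2 from the interface, and any segment from an $A$-cell to a $B$-cell meets the interface. This gives L3 and the conditions on hubs in L1. The remaining parts of L1 and L2 hold because only midpoints move, and nonconsecutive interface sides are at distance at least 8. Every midpoint has both properties in L4. Each cell contains at most 81 agents, of which at least 25 belong to its hub, so L5 holds. Finally, $n\asymp N\asymp4^k$, which gives the size claims.

*Resistance.* Consider a function on the $A$-cells, with energy $\mathcal E$ on their adjacency graph. A *move* passes between two squares of side at least $s/2$ inside a rectangle $Q$ of $A$-cells with sides at most $s$. By (10), a move changes the mean by at most $4\sqrt{\mathcal E_Q}$.

Every $A$-cell lies in a strip of some level $j$, where the band of level $k$ also counts as a strip. Starting from that cell, $O(k)$ doubling moves reach a square of side $b_j$ in the strip. They change the mean by $O(k\sqrt{\mathcal E})$.

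Slide this square to the end of the strip that meets the next $A$-band, in steps of length $b_j$ with a possibly shorter last step. This takes $O(2^j/b_j)=O(k^2)$ moves. One further move crosses into the band of level $j+1$, and another enlarges the square to side $b_{j+1}$. Repeat until a fixed square in the band of level $k$ is reached.

This second stage has $O(k^3)$ moves. Strips of different levels are disjoint, so each cell lies in only a bounded number of the rectangles used. By Cauchy–Schwarz, the total change is $O(\sqrt{k^3\mathcal E})$. The values at any two $A$-cells therefore differ by $O(\sqrt{k^3\mathcal E})$, and the same holds for $B$.

As in Appendix B, the energy on cell centers is at most $8\mathcal E_H$, and each hub point is within four edges of a center. The resistance is $O(k^3)=O(\log^3n)$. ∎
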